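\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theo}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{cor}{Corollary}
\newtheorem{mydef}{Definition}
\newtheorem{assump}{Assumption}
\theoremstyle{remark}
\newtheorem{rem}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Pg}{\mathcal{P}}
\newcommand{\Qg}{\mathcal{Q}}
\newcommand{\Rs}{\mathcal{R}}
\newcommand{\Os}{\mathcal{O}}
\newcommand{\Ns}{\mathcal{N}}
\newcommand{\Us}{\mathcal{U}}
\newcommand{\Ss}{\mathcal{S}}
\newcommand{\Lop}{\mathcal{L}}
\DeclareMathOperator{\range}{range}
\DeclareMathOperator{\diag}{diag}

\title{Gramians for Linear Switched Systems:\\
Reachability and Observability by a Dimension Count}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Pontes Duff, Grundel and Benner attached two generalized Lyapunov equations to a continuous-time linear switched system, and showed that the ranges of their solutions are the reachable and observable spaces. In this note, we give a short proof of their theorem. Of their hypotheses we keep only one, that each equation has exactly one positive semidefinite solution. One inclusion follows from a known computation on the kernel of the Gramian. The other, previously obtained from an infinite series of integrals, follows from a dimension count. The classical description of the two spaces by invariance is also proved, so that no outside result is needed.
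\end{abstract}

\section{Introduction}

Let $\Omega=\{1,\dots,M\}$ be a finite set of modes. The object of this note is the linear switched system (LSS)
\begin{equation}\label{eq:LSS}
\Sigma:\left\{\begin{array}{l}
\dot x(t)=A_{q(t)}x(t)+B_{q(t)}u(t),\quad x(0)=x_0,\\
y(t)=C_{q(t)}x(t),
\end{array}\right.
\end{equation}
with $A_j\in\R^{n\times n}$, $B_j\in\R^{n\times m}$ and $C_j\in\R^{p\times n}$ for $j\in\Omega$. The input $u$ is piecewise continuous. The switching signal $q$ is piecewise constant with values in $\Omega$, and switches finitely often on bounded intervals. We write $\phi(t,x_0,u,q)$ for the state at time $t$.

The reachable and observable sets of \eqref{eq:LSS} are described by invariant subspaces in \cite{SGL,SG}; see \cite{Pet} for a differential-geometric treatment of reachability and \cite{MG} for discrete time. For the Gramians of bilinear systems, see \cite{DIR,BD}. Building on the bilinear theory, Pontes Duff, Grundel and Benner \cite{PGB} introduced Gramians $\Pg$ and $\Qg$ for \eqref{eq:LSS}. Their main result \cite[Theorem~3]{PGB} identifies the ranges of $\Pg$ and $\Qg$ with the reachable and observable sets. These identities are used for model reduction in \cite{MU,KMUV}.

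The proof in \cite{PGB}, the only one known to us, expands $\Pg$ in an infinite series of solutions of ordinary Lyapunov equations. It finds the range of each term by induction, using Cholesky factors and the range theorem for time-invariant systems. It then matches the resulting sums of matrix products with those in \cite{SG}. One inclusion can be obtained more quickly from the kernel argument that Benner and Damm gave for bilinear systems \cite[Section~3]{BD}. That argument applies to every positive semidefinite solution, and so cannot give the opposite inclusion (see Example~2). Hence, even with this shortcut, the proof still needs the series, its convergence, and the identification of its sum with $\Pg$.

Our contribution is to replace all of this by one dimension count (Proposition~\ref{prop:count}). No series, integral representation, induction or stability hypothesis remains. The count uses only the fact that an injective linear map cannot lower dimension. The other two ingredients are borrowed. Proposition~\ref{prop:kernel} is the kernel argument of \cite{BD}. Our proof that the reachable set is a subspace carries over to continuous time an argument found in Mason and Girard \cite[proof of Theorem~1]{MG}.

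\medskip
\noindent\textbf{Outline.} Section~2 recalls the Gramians. Section~3 states the theorem, Section~4 gives two examples concerning its hypothesis, and Section~5 concludes. The proof is in Appendix~A. Appendix~B proves the classical result that \cite{PGB} quotes from \cite{SG}.

\medskip
\noindent\textbf{Notations.} Positive semidefinite matrices are understood to be symmetric, and $X\le Y$ means that $Y-X$ is positive semidefinite. Norms are Euclidean for vectors and spectral for matrices. For symmetric $X$ we freely use $\range X=(\ker X)^\perp$.

\section{Generalized Gramians}

Following \cite{PGB}, put $A=A_1$ and $D_j=A_j-A_1$ for $j\in\Omega$, and consider the equations
\begin{subequations}
\begin{align}
A\Pg+\Pg A^T+\sum_{j=1}^M\big(D_j\Pg D_j^T+B_jB_j^T\big)&=0,\label{eq:P}\\
A^T\Qg+\Qg A+\sum_{j=1}^M\big(D_j^T\Qg D_j+C_j^TC_j\big)&=0.\label{eq:Q}
\end{align}
\end{subequations}
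Replacing the pairs $(A_j,B_j)$ by $(A_j^T,C_j^T)$ turns the first equation into the second.

\begin{assump}\label{as:unique}
Each of \eqref{eq:P} and \eqref{eq:Q} has exactly one positive semidefinite solution. These solutions are the Gramians $\Pg$ and $\Qg$.
\end{assump}

This is among the standing assumptions made at the end of Section~2 of \cite{PGB}. That paper also takes the $A_j$ to be Hurwitz, and it justifies its series by the condition
\begin{equation}\label{eq:small}
\Big\|\sum_{j=1}^M D_jD_j^T\Big\|<\frac{2\alpha}{\beta^2},
\qquad\text{where }\|e^{At}\|\le\beta e^{-\alpha t}\text{ for all }t\ge0,
\end{equation}
with $\alpha,\beta>0$. We need neither of these further hypotheses.

\section{Gramians and the reachable and observable sets}

We first recall the two sets, and name the invariance property that links them to the Gramians.

\begin{mydef}[Reachable and observable sets]
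The reachable set $\Rs$ consists of all states $\phi(t,0,u,q)$, as $t\ge0$, $u$ and $q$ vary. The unobservable set $\Ns$ consists of the states $x$ such that, for each $q$, some input $u$ gives
\[
C_{q(t)}\phi(t,x,u,q)=C_{q(t)}\phi(t,0,u,q)\quad\text{for all }t\ge0.
\]
The observable set is $\Os=\Ns^\perp$.
\end{mydef}

\begin{mydef}[Admissible subspace]
A subspace $\Us\subseteq\R^n$ is admissible for the pairs $(A_j,B_j)$ if $A_j\Us\subseteq\Us$ and $\range B_j\subseteq\Us$ for every $j\in\Omega$. When no pairs are named, these are the ones meant.
\end{mydef}

The next statement is classical and holds for every LSS. It is Theorem~2 of \cite{PGB}, phrased in terms of invariance. A proof is given in Appendix~B.

\begin{theo}[Invariance conditions \cite{SGL,SG}]\label{theo:inv}
The set $\Rs$ is the smallest admissible subspace for $(A_j,B_j)$, and $\Os$ is the smallest admissible subspace for $(A_j^T,C_j^T)$.
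\end{theo}

We can now state the theorem that this note reproves.

\begin{theo}[Gramian conditions, {\cite[Theorem~3]{PGB}}]\label{theo:main}
Under Assumption~\ref{as:unique},
\[
\Rs=\range\Pg\quad\text{and}\quad\Os=\range\Qg.
\]
\end{theo}
\begin{proof}
Semidefiniteness makes $\range\Pg$ admissible, and uniqueness prevents it from containing a smaller admissible subspace. Both steps are carried out in Appendix~A.
\end{proof}

\begin{cor}[Rank criteria, {\cite[Corollary~1]{PGB}}]
Under Assumption~\ref{as:unique}, $\Rs=\R^n$ if and only if $\Pg$ is positive definite, and $\Os=\R^n$ if and only if $\Qg$ is positive definite.
\end{cor}
\begin{proof}
A positive semidefinite matrix is definite exactly when its range is $\R^n$.
\end{proof}

\section{Examples}

Both examples have two Hurwitz modes, and $C_j=B_j^T$. Since the $A_j$ are symmetric, equations \eqref{eq:P} and \eqref{eq:Q} coincide.

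\subsection{Example 1: A singular Lyapunov equation}

Let $A_1=-I_3$, $A_2=\diag(-1,-2,-3)$, $B_1=(1,0,0)^T$ and $B_2=0$. The symmetric solutions of \eqref{eq:P} are
\[
\begin{bmatrix}1/2&0&0\\0&0&s\\0&s&0\end{bmatrix},\qquad s\in\R,
\]
and only $s=0$ gives a semidefinite one. Thus Theorem~\ref{theo:main} applies, although the linear equation is singular, and it gives $\Rs=\range B_1$. Condition \eqref{eq:small} fails here, because $\|D_2D_2^T\|=4$ while $2\alpha/\beta^2\le2$.

\subsection{Example 2: The role of uniqueness}

Let $n=1$, $A_1=-2$, $A_2=-4$ and $B_1=B_2=0$. Every number $\Pg\ge0$ solves \eqref{eq:P}, whereas $\Rs=\{0\}$. So the range of an arbitrary positive semidefinite solution can be larger than $\Rs$.

\section{Conclusion}

When the generalized Lyapunov equations of an LSS have unique positive semidefinite solutions, the ranges of these solutions can be read off the equations by linear algebra alone. This proves the theorem of \cite{PGB} without constructing the Gramians and without any stability or norm condition.

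\appendix

\section{Appendix: Proof of Theorem~\ref{theo:main}}

\begin{prop}[Kernel argument, after \cite{BD}]\label{prop:kernel}
If $\Pg$ is a positive semidefinite solution of \eqref{eq:P}, then $\range\Pg$ is admissible.
\end{prop}
\begin{proof}
Let $\Pg v=0$. Multiplying \eqref{eq:P} by $v^T$ on the left and by $v$ on the right gives
\[
\sum_{j=1}^M\big(\|\Pg^{1/2}D_j^Tv\|^2+\|B_j^Tv\|^2\big)=0,
\]
so $\Pg D_j^Tv=0$ and $B_j^Tv=0$ for all $j$. Multiplying \eqref{eq:P} by $v$ on the right only now leaves $\Pg A^Tv=0$. Thus $\ker\Pg$ is invariant under every $A_j^T=A^T+D_j^T$ and lies in every $\ker B_j^T$. Taking orthogonal complements gives the claim.
\end{proof}

\begin{prop}[Dimension count]\label{prop:count}
If $\Pg$ is the only positive semidefinite solution of \eqref{eq:P} and $\Us\subseteq\range\Pg$ is admissible, then $\Us=\range\Pg$.
\end{prop}
\begin{proof}
Let $\Ss$ be the vector space of symmetric matrices with range in $\Us$, and put
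\[
\Lop(X)=AX+XA^T+\sum_{j=1}^M D_jXD_j^T.
\]
Since $A$ and the $D_j$ preserve $\Us$, we have $\Lop(\Ss)\subseteq\Ss$. Also $\Lop(\Pg)=-\sum_jB_jB_j^T\in\Ss$. So $\Lop$ restricts to a linear map
\[
\Ss+\R\Pg\longrightarrow\Ss.
\]
Let $X$ be in its kernel. Then $X$ is symmetric with range in $\range\Pg$, a subspace on which $\Pg$ is positive definite. Hence, for small $|\varepsilon|$, the matrix $\Pg+\varepsilon X$ is a positive semidefinite solution of \eqref{eq:P}, and uniqueness forces $X=0$. The map is therefore injective, so $\dim(\Ss+\R\Pg)\le\dim\Ss$. This means that $\Pg\in\Ss$, that is, $\range\Pg\subseteq\Us$.
\end{proof}

Finally, $\Rs$ is the smallest admissible subspace by Theorem~\ref{theo:inv}. Proposition~\ref{prop:kernel} gives $\Rs\subseteq\range\Pg$, and Proposition~\ref{prop:count} gives equality. The same two propositions, applied to the pairs $(A_j^T,C_j^T)$, give $\Os=\range\Qg$. This proves Theorem~\ref{theo:main}.\qed

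\begin{rem}
The proof also works if $\Pg$ is merely the least positive semidefinite solution, since $\Pg\le\Pg\pm\varepsilon X$ again forces $X=0$. This covers the series Gramian of \cite[Definition~1]{PGB} whenever $A$ is Hurwitz and the series converges, with or without uniqueness. Indeed, the solutions of \eqref{eq:P} are then the fixed points of the order-preserving affine map
\[
F(Y)=\int_0^\infty e^{At}\sum_{j=1}^M\big(D_jYD_j^T+B_jB_j^T\big)e^{A^Tt}\,dt.
\]
The partial sums of the series are the iterates $F^k(0)$, so its sum is a fixed point. It is the least positive semidefinite one, because $F^k(0)\le F^k(Y)=Y$ for every fixed point $Y\ge0$. The same holds for $\Qg$.
\end{rem}

\section{Appendix: Proof of Theorem~\ref{theo:inv}}

\noindent\textbf{Reachability.} We first show, as in \cite{MG}, that $\Rs$ is a subspace. For a switching signal $q$ on a bounded interval $[0,t_q]$, let $\Rs_q$ be the image of the linear map $u\mapsto\phi(t_q,0,u,q)$, so that $\Rs=\bigcup_q\Rs_q$. Let $\Phi_q$ be the matrix of $x\mapsto\phi(t_q,x,0,q)$. It is a product of matrix exponentials, hence invertible.

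Choose $q$ with $\dim\Rs_q$ maximal. Any signal $q'$ followed by $q$ reaches the subspace $\Phi_q\Rs_{q'}+\Rs_q$, so maximality gives $\Phi_q\Rs_{q'}\subseteq\Rs_q$. Therefore
\[
\Rs_q\subseteq\Rs\subseteq\Phi_q^{-1}\Rs_q.
\]
The outer subspaces have the same dimension, so $\Rs=\Rs_q$.

A trajectory starting at $x\in\Rs$, with constant mode $j$ and constant input $v$, stays in the subspace $\Rs$. Its initial velocity $A_jx+B_jv$ therefore lies in $\Rs$, and so $\Rs$ is admissible. Conversely, by variation of constants, no trajectory leaves an admissible subspace. Hence every admissible subspace contains $\Rs$.

\medskip
\noindent\textbf{Observability.} By linearity, $\Ns$ is the subspace of all $x$ with $C_{q(t)}\phi(t,x,0,q)=0$ for all $q$ and all $t\ge0$. Taking $t=0$ shows that $\Ns\subseteq\ker C_j$ for every $j$. Taking signals that begin with mode $j$ for a time $s\ge0$ shows that $e^{A_js}\Ns\subseteq\Ns$, and differentiating at $s=0$ gives $A_j\Ns\subseteq\Ns$.

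Conversely, suppose that a subspace lies in every $\ker C_j$ and is invariant under every $A_j$. Trajectories with zero input that start in it stay in it and have zero output, so it lies in $\Ns$. Thus $\Ns$ is the largest such subspace. Taking orthogonal complements, $\Os$ is the smallest admissible subspace for $(A_j^T,C_j^T)$.\qed

\end{document}
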